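\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}

\title{Quantum agnostic boosting and learning depth-3 circuits\\ via plain Fourier sampling}
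\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Dutt, Gheorghiu and de Oliveira showed that a weak agnostic learner which outputs parity states can be boosted to a strong agnostic learner. They applied this to decision trees, DNFs and depth-3 circuits. We give short proofs of these theorems, with the same or better bounds.
\begin{enumerate}
\item For the boosting theorem, the weak learner never has to be run. Its existence implies that one round of Fourier sampling finds all the parities that matter. The top eigenvector of a small matrix then gives their coefficients.
\item Depth-3 circuits of size $s$, including thresholds of DNFs, are learned from uniform quantum examples in time $\poly(n)\cdot(s/\eps)^{O(\log(s/\eps)\log\log(s/\eps))}$ by repeating one step that uses two examples. No Fourier coefficient is searched for or estimated.
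\end{enumerate}
The first proof uses only Chernoff--Hoeffding bounds and linear algebra. The applications to DNFs and depth-3 circuits also use Mansour's concentration theorem, as the original ones do.
\end{abstract}

\section{Introduction}

\paragraph{Learning classical circuits.}
Bshouty and Jackson~\cite{BJ} proved that DNFs can be learned in polynomial time from uniform quantum examples. Arunachalam, Dutt, Gheorghiu and de Oliveira~\cite{ADGO} moved one layer up. For depth-3 circuits of polynomial size and inverse-polynomial error, their bound is $n^{O(\log n\log\log n)}$.

\paragraph{Quantum agnostic learning.}
Their route passes through a problem about states. One receives copies of an arbitrary state $\ket\psi$, whose best fidelity with a phase state of a class $\Cc$ is $\opt$, and must describe a state of fidelity at least $\opt-\eps$ with $\ket\psi$. The central theorem of~\cite{ADGO} solves this problem whenever $\Cc$ has a \emph{weak} learner, one that finds a parity state of noticeable fidelity. The algorithm repeatedly projects away the parities found so far, runs the weak learner on what is left, and tests two stopping conditions. But parity states form an orthonormal basis in which we can measure, so one may ask
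\begin{quote}\centering
\emph{How much of the boosting machinery do these theorems need?}
\end{quote}

\subsection{Main results}
We reprove the three main results of~\cite{ADGO}.

\paragraph{Quantum agnostic boosting.}
Say that a weak learner has promise $\eta$ if it finds a parity of fidelity $\eta(\tau)$ whenever its input has fidelity at least $\tau$ with the class.

\begin{result}[Theorem~\ref{thm:boost}]\label{res:boost}
If $\Cc$ has a weak agnostic learner with promise $\eta$, then it has a strong agnostic learner running in time $n\cdot\poly(1/\eps,1/\eta(\eps^2/16))$. The strong learner measures one copy at a time and makes no call to the weak learner.
\end{result}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Theorem 3.2]{ADGO} & Theorem~\ref{thm:boost}\\ \hline
Parities in the output & $O(\eps^{-2}\upsilon^{-1})$ & $O(\eps^{-2}\upsilon^{-1})$\\
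Calls to the weak learner & $O(\eps^{-2}\upsilon^{-1})$ & $0$\\
Other copies & $\widetilde O(\eps^{-16}\upsilon^{-7})$ & $\widetilde O(\eps^{-10}\upsilon^{-4})$\\
Other time & $\widetilde O(n^2\eps^{-16}\upsilon^{-7})$ & $\widetilde O(n\,\eps^{-10}\upsilon^{-4})$\\ \hline
\end{tabular}
\caption{The two boosting theorems, with $\upsilon=\eta(\Theta(\eps^2))$ and factors $\log(1/\delta)$ omitted.}
\label{tab}
\end{table}

\paragraph{Agnostic learning decision trees, juntas and DNFs.}
The same algorithm handles these classes directly.

\begin{result}[Theorem~\ref{thm:agnostic}]
Phase states of size-$s$ decision trees, $k$-juntas and $s$-term DNFs are agnostically learnable in time $\poly(n,s,1/\eps)$, $\poly(n,2^k,1/\eps)$ and $\poly(n,(s/\eps)^{\log\log(s/\eps)\log(1/\eps)})$, respectively.
\end{result}

\paragraph{PAC learning depth-3 circuits.}
This needs a second algorithm, which is equally short.

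\begin{result}[Theorem~\ref{thm:pac}]\label{res:pac}
Size-$s$ depth-3 circuits, with an AND, OR or threshold gate on top, are learnable to error $\eps$ from uniform quantum examples in time $\poly(n,(s/\eps)^{\log(s/\eps)\log\log(s/\eps)})$.
\end{result}

\subsection{Prior works}

\subsubsection{In the quantum setting}

\textbf{\emph{1. Boosting.}} We know two earlier proofs of the boosting theorem. One is in~\cite{ADGO}. The other, by Arunachalam and Dutt~\cite{AD}, is more general, since it allows weak learners with non-orthogonal outputs. It also iterates on residual states, which it prepares by singular value transformation. From~\cite{ADGO} we keep the division into structure and parameter learning, the triangle inequality in Lemma~\ref{lem:structure}, and the $\ell_1$ estimate in Lemma~\ref{lem:classes}.

\smallskip\noindent
\textbf{\emph{2. Sampling the support.}} The closest precedent for our first algorithm is~\cite[Appendix A.2]{ADGO}. It treats juntas without boosting by sampling heavy parities, using the fact that a $k$-junta has at most $2^k$ Fourier coefficients. Sampling a support and then estimating a submatrix of the density matrix is also used in sparse tomography~\cite[Section 4.2]{LJS}.

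\smallskip\noindent
\textbf{\emph{3. Depth three.}} The argument for Result~\ref{res:pac} in~\cite{ADGO} concludes on the way that the target's phase state is close to a superposition of few parities. That intermediate statement fails for some depth-3 circuits (Appendix~\ref{app:dense}). Our proof does not pass through it.

\subsubsection{In the classical setting}
Our second algorithm descends from the DNF learner of Feldman~\cite{Fel}, which is related to~\cite{KST,TTV}. The clipped update, the squared-distance potential and inequality~\eqref{eq:disc} all appear in his paper. The inequality is a form of the discriminator lemma of~\cite{HMPST}. Feldman's method, combined with Fourier sampling and Mansour's theorem, would also give Result~\ref{res:pac}, and this is the shortest other route we know. It first estimates the heavy spectrum of the target. In every round it then runs the Kushilevitz--Mansour algorithm~\cite{KM} on the hypothesis and compares the two spectra.

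Gheorghiu~\cite{Ghe} recently obtained time $n^{O(\log n/\log\log n)}$ for depth three with membership queries, and left the case of quantum examples open.

\paragraph{Our contributions.}
Two observations shorten the proofs. First, sampling the support works for \emph{every} class that has a weak learner (Lemma~\ref{lem:weak}). This removes the boosting loop. Second, two quantum examples yield a random signed parity that is a descent direction in expectation (Lemma~\ref{lem:step}). This turns Feldman's iteration into stochastic descent with no search, coefficient estimates or stopping rule.

\subsection{Technical overview}
Both proofs use one property of a class: a vector of norm at most $1$ with no large Fourier coefficient is nearly orthogonal to every concept. A weak learner certifies this property, because on a counterexample it would have nothing to output.

For agnostic learning, we apply the property to $\ket\psi$ with its heavy coefficients deleted. It follows that the heavy part has squared norm at least $\opt-\eps/2$, and that part lies in a known space of small dimension.

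For a threshold $f$ of DNFs, we apply it to $f-g$, where $g$ is any $[0,1]$-valued hypothesis. If $g$ is far from $f$, then $f-g$ correlates with one of the DNFs or with a constant, so it has a large Fourier coefficient. A small step along a Fourier sample of $f-g$ then brings $g$ closer to $f$ on average.

\subsection{Outlook}
Our first proof relies on the orthogonality of parities, so it does not recover the general theorem of~\cite{AD}. Can residual states be avoided there too? It would also be interesting to reach the running time of~\cite{Ghe} from quantum examples.

\section{Preliminaries}

\subsection{Notation}
For real functions on $\bits^n$, put $\langle u,w\rangle=\E_x[u(x)w(x)]$ with $x$ uniform, and $\|u\|^2=\langle u,u\rangle$. For $S\in\bits^n$, let $\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat u(S)=\langle u,\chi_S\rangle$. The map
\[
u\mapsto\ket u=2^{-n/2}\sum_x u(x)\ket x
\]
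preserves inner products. The \emph{parity states} $\ket{\chi_S}$ form an orthonormal basis, and Hadamard gates send $\ket{\chi_S}$ to $\ket S$. The \emph{phase state} of $c:\bits^n\to\bits$ is $\ket{\phi_c}$, where $\phi_c=(-1)^c$. Logarithms in asymptotic bounds are taken to be at least $1$.

\subsection{Concept classes}
Let $\Dc_s$ consist of the DNFs with at most $s$ terms and their complements, the CNFs with at most $s$ clauses. A \emph{threshold} of $c_1,\dots,c_m$ is the indicator of $\sum_i c_i(x)\ge k$, for an integer $0\le k\le m+1$.

The depth-3 circuits of~\cite{ADGO} are ANDs of DNFs, ORs of CNFs and thresholds of DNFs. Their size counts AND, OR and NOT gates. Each depth-2 subformula contributes a gate, as does each of its terms or clauses. So a circuit of size $s$ computes a threshold of $m\le s$ members of $\Dc_s$.

\begin{theorem}[Mansour~\cite{Man}; see also {\cite[Section 4.4]{OD}}]\label{thm:mansour}
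For every $c\in\Dc_s$ and $\zeta\in(0,1/4]$, there is a set $A$ of $(s/\zeta)^{O(\log\log(s/\zeta)\log(1/\zeta))}$ strings with $\sum_{S\notin A}\widehat{\phi_c}(S)^2\le\zeta$.
\end{theorem}
The case of CNFs follows from that of DNFs, since complementing $c$ negates $\phi_c$.

\subsection{Learning models}
\paragraph{Quantum PAC learning.}
The learner receives copies of the \emph{quantum example} $2^{-n/2}\sum_x\ket{x,f(x)}$ of an unknown $f:\bits^n\to\bits$. With probability at least $1-\delta$, it must output a circuit $h$ with $\Pr_x[h(x)\ne f(x)]\le\eps$.\footnote{This is the model of~\cite{BJ} and~\cite[Section 2.4.1]{ADGO}. Theorem 4.14 of~\cite{ADGO} writes the example as a phase state. A phase state alone does not distinguish $f$ from its complement, so we follow the definition.} Measuring a quantum example gives $(x,f(x))$ with $x$ uniform.

\paragraph{State agnostic learning.}
Let $\Fc_\Cc(\ket\psi)=\max_{c\in\Cc}|\ip{\phi_c}{\psi}|^2$. The learner receives copies of an arbitrary $n$-qubit state $\ket\psi$, and is not told $\opt=\Fc_\Cc(\ket\psi)$. With probability at least $1-\delta$, it must describe a state $\ket{\widehat\phi}$ with $|\ip{\widehat\phi}{\psi}|^2\ge\opt-\eps$.

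\section{Quantum agnostic boosting}

\begin{definition}[Weak agnostic learner]
Let $\eta:(0,1)\to(0,1]$. A weak agnostic learner for $\Cc$ with promise $\eta$ does the following for each $\tau\in(0,1)$. Given copies of any state $\ket\varphi$ with $\Fc_\Cc(\ket\varphi)\ge\tau$, it outputs with positive probability a string $S$ such that $|\ip{\chi_S}{\varphi}|^2\ge\eta(\tau)$.
\end{definition}

\begin{theorem}[Quantum agnostic boosting]\label{thm:boost}
Let $\eps,\delta\in(0,1)$. Suppose that $\Cc$ has a weak agnostic learner with promise $\eta$, and put $\upsilon=\eta(\eps^2/16)$. There is an algorithm that, given $\eps,\delta,\upsilon$ and copies of any $n$-qubit state $\ket\psi$, outputs a state
\[
\ket{\widehat\phi}=\sum_{S\in L}\beta_S\ket{\chi_S},\qquad |L|=O\big(1/(\eps^2\upsilon)\big),
\]
such that $|\ip{\widehat\phi}{\psi}|^2\ge\Fc_\Cc(\ket\psi)-\eps$ with probability at least $1-\delta$. It uses $\widetilde O(\eps^{-10}\upsilon^{-4}\log(1/\delta))$ copies and $\widetilde O(n\,\eps^{-10}\upsilon^{-4}\log(1/\delta))$ time.
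\end{theorem}

In~\cite[Theorem 3.2]{ADGO} the promise is also known to the algorithm. There it has the form $\eta(\tau)=\eta_1\tau^{\eta_2}$ with $\eta_2\geq 1$, and is evaluated at $C\eps^2/16$ with $C<1$. So our $\upsilon$ is at least theirs, and Theorem~\ref{thm:boost} meets each of their bounds (Table~\ref{tab}).

\subsection{A useful lemma}

\begin{definition}
Let $0<\mu\le\tau<1$. A class $\Cc$ is \emph{$(\tau,\mu)$-detectable} if every complex vector $\ket v$ of norm at most $1$ satisfies
\[
\max_S|\ip{\chi_S}{v}|^2<\mu\quad\Longrightarrow\quad\max_{c\in\Cc}|\ip{\phi_c}{v}|^2\le\tau .
\]
\end{definition}

\begin{lemma}\label{lem:weak}
If $\Cc$ has a weak agnostic learner with promise $\eta$, then $\Cc$ is $(\tau,\tau\eta(\tau))$-detectable for every $\tau\in(0,1)$.
\end{lemma}
\begin{proof}
Suppose $\|v\|\le1$ and $|\ip{\phi_c}{v}|^2>\tau$ for some $c\in\Cc$. Then $\|v\|^2>\tau$, and the state $\ket v/\|v\|$ has fidelity at least $\tau$ with $\ket{\phi_c}$. The weak learner can succeed on this state, so some $S$ has $|\ip{\chi_S}{v}|^2\ge\|v\|^2\eta(\tau)\ge\tau\eta(\tau)$.
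\end{proof}

\subsection{Algorithm}
Write $\ket\psi=\sum_S a_S\ket{\chi_S}$. For a set $L$ of strings, let $a_L=(a_S)_{S\in L}$ be the column vector of its amplitudes.

\algbox{
\textbf{Algorithm 1: Agnostic learning.}\quad \emph{Input:} $\eps,\delta,\mu\in(0,1)$ and copies of $\ket\psi$.
\begin{enumerate}
\item Measure $N=\lceil(8/\mu)\ln(2/(\mu\delta))\rceil$ copies in the parity basis. Let $L$ consist of $0^n$ and all strings seen at least $\mu N/2$ times.
\item Estimate each entry of $M=a_La_L^\dagger$ to within $\eps/(8|L|)$, obtaining a Hermitian matrix $\widetilde M$.
\item Compute a unit vector $\beta$ with $\beta^\dagger\widetilde M\beta\ge\lambda_{\max}(\widetilde M)-\eps/4$. Output $\ket{\widehat\phi}=\sum_{S\in L}\beta_S\ket{\chi_S}$.
\end{enumerate}}

By construction, $\kappa=|L|$ satisfies $1\le\kappa\le1+2/\mu$.

\subsection{Structure learning}

\begin{lemma}\label{lem:structure}
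If $\Cc$ is $(\eps^2/16,\mu)$-detectable, then $\|a_L\|^2\ge\opt-\eps/2$ with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
At most $1/\mu$ strings have $|a_S|^2\ge\mu$. By the Chernoff bound, each is left out of $L$ with probability at most $e^{-\mu N/8}\le\mu\delta/2$. So $L$ contains all of them with probability at least $1-\delta/2$. In that case detectability applies to $\ket v=\sum_{S\notin L}a_S\ket{\chi_S}$. For a concept $c$ attaining $\opt$,
\[
\sqrt{\opt}=|\ip{\phi_c}{\psi}|\le\big\|\ket\psi-\ket v\big\|+|\ip{\phi_c}{v}|\le\|a_L\|+\eps/4 .
\]
Since $\sqrt{\opt}+\|a_L\|\le2$, this gives $\opt-\|a_L\|^2\le\eps/2$.
\end{proof}

\subsection{Parameter learning}

\begin{lemma}\label{lem:parameter}
Steps 2 and 3 can be carried out with $\widetilde O(\kappa^4\eps^{-2}\log(1/\delta))$ copies and $\widetilde O(n\kappa^4\eps^{-2}\log(1/\delta))$ time, so that $|\ip{\widehat\phi}{\psi}|^2\ge\|a_L\|^2-\eps/2$ with probability at least $1-\delta/2$.
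\end{lemma}
\begin{proof}
Hadamard gates turn a copy into $\sum_S a_S\ket S$. A diagonal entry $|a_S|^2$ is then the probability of observing $S$. For $R\ne S$, pick a coordinate $j$ where they differ, and use $O(n)$ NOT and CNOT gates to send $\ket R$ to $\ket{0^n}$ and $\ket S$ to $\ket{e_j}$. Measure Pauli $X$ on qubit $j$ and measure the other qubits in the computational basis. Record the $\pm1$ outcome if all the others read $0$, and record $0$ otherwise. The mean is $2\,\mathrm{Re}(a_S\overline{a_R})$. With $Y$ in place of $X$, it is $2\,\mathrm{Im}(a_S\overline{a_R})$.

By Hoeffding's inequality and a union bound, $O(\kappa^2\eps^{-2}\log(\kappa/\delta))$ copies per entry make Step 2 succeed with probability at least $1-\delta/2$. Step 3 is a standard approximate eigenvector computation and takes time $\widetilde O(\kappa^3/\eps)$.

When Step 2 succeeds, $\widetilde M-M$ has Frobenius norm, and hence operator norm, at most $\eps/8$. Therefore
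\[
|\ip{\widehat\phi}{\psi}|^2=\beta^\dagger M\beta\ge\lambda_{\max}(\widetilde M)-3\eps/8\ge\lambda_{\max}(M)-\eps/2=\|a_L\|^2-\eps/2.\qedhere
\]
\end{proof}

\subsection{Overall correctness and complexity}
Step 1 takes $N$ copies and $\widetilde O(nN)$ time. Adding the errors and costs in the last two lemmas gives the following.

\begin{corollary}\label{cor:alg}
Algorithm 1 agnostically learns every $(\eps^2/16,\mu)$-detectable class. It outputs a superposition of $O(1/\mu)$ parities, using $\widetilde O(\mu^{-4}\eps^{-2}\log(1/\delta))$ copies and $\widetilde O(n\mu^{-4}\eps^{-2}\log(1/\delta))$ time.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
By Lemma~\ref{lem:weak}, Corollary~\ref{cor:alg} applies with $\mu=\eps^2\upsilon/16$.
\end{proof}

\section{Learning algorithms}

\subsection{Agnostic learning decision trees, juntas and DNFs}

\begin{theorem}\label{thm:agnostic}
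Algorithm 1 agnostically learns the following classes in time $\poly(n,B,\log(1/\delta))$, and outputs a superposition of $\poly(B)$ parities:
\begin{enumerate}
\item decision trees with at most $s$ nodes, where $B=s/\eps$;
\item $k$-juntas, where $B=2^k/\eps$;
\item $s$-term DNFs, where $B=(s/\eps)^{\log\log(s/\eps)\log(1/\eps)}$.
\end{enumerate}
\end{theorem}

We check detectability directly, so no weak learner has to be built.

\begin{lemma}\label{lem:classes}
Let $\tau\in(0,1)$. Decision trees with at most $s$ nodes are $(\tau,\tau/(4s^2))$-detectable. The class $\Dc_s$ is $(\tau,\mu)$-detectable with $1/\mu=(2s/\tau)^{O(\log\log(s/\tau)\log(1/\tau))}$.
\end{lemma}
\begin{proof}
Suppose that $\|\phi_c-q\|\le\sqrt\tau/2$ for a function $q$ with $\sum_S|\widehat q(S)|\le W$. If $\|v\|\le1$ and $|\ip{\chi_S}{v}|^2<\tau/(4W^2)$ for all $S$, then
\[
|\ip{\phi_c}{v}|\le\|\phi_c-q\|+\sum_S|\widehat q(S)|\,|\ip{\chi_S}{v}|\le\sqrt\tau .
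\]
For a decision tree, take $q=\phi_c$ and $W=s$. Indeed, $\phi_c$ is a signed sum of at most $s$ indicators of subcubes, each of Fourier $\ell_1$ norm $1$~\cite{KM}. For $c\in\Dc_s$, take $A$ from Theorem~\ref{thm:mansour} with $\zeta=\tau/4$, and let $q=\sum_{S\in A}\widehat{\phi_c}(S)\chi_S$. By Cauchy--Schwarz and Parseval, $\sum_S|\widehat q(S)|\le\sqrt{|A|}$, so we can take $W^2$ to be Mansour's bound on $|A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Use Lemma~\ref{lem:classes} with $\tau=\eps^2/16$ in Corollary~\ref{cor:alg}. A $k$-junta has a decision tree with fewer than $2^{k+1}$ nodes.
\end{proof}

\subsection{PAC learning depth-3 circuits}

\begin{theorem}\label{thm:pac}
Let $\eps,\delta\in(0,1)$. Thresholds of at most $m$ members of $\Dc_s$ are quantum PAC learnable in time
\[
\poly\big(n,\ (sm/\eps)^{\log(m/\eps)\log\log(sm/\eps)},\ \log(1/\delta)\big).
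\]
In particular, depth-3 circuits of size $s$, including thresholds of DNFs, are learnable in time $\poly(n,(s/\eps)^{\log(s/\eps)\log\log(s/\eps)},\log(1/\delta))$.
\end{theorem}

Fix the target $f$, the indicator of $\sum_{i=1}^m c_i\ge k$ with $c_i\in\Dc_s$. (Pad with the empty DNF if there are fewer than $m$ inputs.) Set
\[
\gamma=\eps/48,\qquad\tau=\big(\gamma/(3m)\big)^2,
\]
and take $\mu$ from Lemma~\ref{lem:classes}, so that $\Dc_s$ is $(\tau,\mu)$-detectable.

\subsubsection{Discriminator lemma}

\begin{lemma}\label{lem:disc}
For every $g:\bits^n\to[0,1]$, the residual $r=f-g$ satisfies
\[
\sum_S\widehat r(S)^4\ge\mu^2\big(\|r\|^2-\gamma\big).
\]
\end{lemma}
\begin{proof}
Since $\|r\|\le1$, the claim holds if some $\widehat r(S)^2\ge\mu$. Otherwise, $|\langle r,\phi_{c_i}\rangle|\le\sqrt\tau$ for all $i$ by detectability, and $|\langle r,1\rangle|<\sqrt\mu\le\sqrt\tau$. Let
\[
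p=2\sum_{i=1}^m c_i-2k+1=(m-2k+1)-\sum_{i=1}^m\phi_{c_i}.
\]
Where $f=1$, we have $p\ge1$ and $r\ge0$. Where $f=0$, we have $p\le-1$ and $r\le0$. Hence
\begin{equation}\label{eq:disc}
\|r\|^2\le\E_x|r(x)|\le\langle r,p\rangle\le(|m-2k+1|+m)\sqrt\tau\le3m\sqrt\tau=\gamma,
\end{equation}
and the right-hand side of the claim is at most $0$.
\end{proof}

\subsubsection{Learning algorithm}
Let the step size $\alpha$ be the power of two in $(\gamma\mu^2/2,\gamma\mu^2]$. Our hypotheses take values in the grid $G=\{0,\alpha,2\alpha,\dots,1\}$. The next lemma applies the Fourier sampler of~\cite{BJ} to a randomly rounded residual.

\begin{lemma}\label{lem:step}
Given a circuit for $g:\bits^n\to G$ and two quantum examples of $f$, one can efficiently sample a signed parity $\xi=\pm\chi_S$ such that the residual $r=f-g$ satisfies
\[
\E\,\langle r,\xi\rangle\ge\frac12\sum_S\widehat r(S)^4 .
\]
\end{lemma}
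\begin{proof}
Let $\theta$ be uniform among the odd multiples of $\alpha/2$ in $(-1,1)$, and put $b_\theta(x)=\sign(r(x)-\theta)$. Since $r(x)$ is a multiple of $\alpha$ in $[-1,1]$, we have $\Pr[\theta<r(x)]=(1+r(x))/2$. Thus $\E_\theta\, b_\theta(x)=r(x)$.

Draw $\theta$. Apply the phase $\ket{x,y}\mapsto\sign(y-g(x)-\theta)\ket{x,y}$ to the first example, and then apply Hadamard gates to all $n+1$ qubits. The amplitude of $\ket{S,0}$ is now $\widehat{b_\theta}(S)/\sqrt2$. Measure the first $n$ qubits to obtain $S$. By convexity,
\[
\Pr[S]\ge\tfrac12\,\E_\theta\big[\widehat{b_\theta}(S)^2\big]\ge\tfrac12\,\widehat r(S)^2 .
\]
Measure the second example to obtain $(x,f(x))$. Draw a fresh $\theta'$, and put $\sigma=b_{\theta'}(x)\chi_S(x)$ and $\xi=\sigma\chi_S$. Then $\E[\sigma\mid S]=\widehat r(S)$, so
\[
\E\,\langle r,\xi\rangle=\sum_S\Pr[S]\,\widehat r(S)^2\ge\frac12\sum_S\widehat r(S)^4.\qedhere
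\]
\end{proof}

Write $\clip(z)$ for the point of $[0,1]$ nearest to $z$.

\algbox{
\textbf{Algorithm 2: Learning depth-3 circuits.}\quad\emph{Input:} $s,m,\eps$ and quantum examples of $f$.
\begin{enumerate}
\item Set $g_0=0$ and $T=\lceil\ln(1/\gamma)/(\alpha\mu^2)\rceil$.
\item For $t=0,\dots,T-1$, sample $\xi_t$ by Lemma~\ref{lem:step} with $g=g_t$, and set $g_{t+1}=\clip(g_t+\alpha\xi_t)$.
\item Output the indicator $h$ of $g_T\ge1/2$.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Each $g_t$ takes values in $G$, so Lemma~\ref{lem:step} applies at every step. Let $r_t=f-g_t$. Clipping never increases the distance to $f(x)\in\bits$, so
\[
\|r_{t+1}\|^2\le\|r_t-\alpha\xi_t\|^2=\|r_t\|^2-2\alpha\langle r_t,\xi_t\rangle+\alpha^2 .
\]
Put $\Phi_t=\E\|r_t\|^2$. Apply Lemmas~\ref{lem:step} and~\ref{lem:disc} conditionally on $g_t$, and use $\alpha\le\gamma\mu^2$, to get
\[
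\Phi_{t+1}\le\Phi_t-\alpha\mu^2(\Phi_t-\gamma)+\alpha^2\le\Phi_t-\alpha\mu^2(\Phi_t-2\gamma).
\]
That is, $\Phi_{t+1}-2\gamma\le(1-\alpha\mu^2)(\Phi_t-2\gamma)$. Since $\Phi_0\le1$, we obtain $\Phi_T\le2\gamma+e^{-\alpha\mu^2T}\le3\gamma$. Wherever $h\ne f$ we have $|r_T|\ge1/2$, so the expected error of $h$ is at most $4\Phi_T\le\eps/4$.

By Markov's inequality, one run has error at most $\eps/2$ with probability at least $1/2$. Make $\lceil\log_2(2/\delta)\rceil$ independent runs, so that one of them achieves this except with probability $\delta/2$. By Hoeffding's inequality, $O(\eps^{-2}\log(1/\delta))$ fresh examples estimate all their errors to within $\eps/4$, except with probability $\delta/2$. The hypothesis with the smallest estimate then has error at most $\eps$.

We evaluate $g_t(x)$ by replaying the $t$ updates at $x$, using exact arithmetic on $O(\log(1/\alpha))$ bits. A run therefore takes time $\poly(n,T)$, where $T=O(\eps^{-1}\mu^{-4}\log(1/\eps))$. Lemma~\ref{lem:classes} with $\tau=(\eps/(144m))^2$ gives the first bound. The second follows because $m\le s$ for a circuit of size $s$.
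\end{proof}

Tal~\cite{Tal} showed that Theorem~\ref{thm:mansour} holds with $|A|\le(2s)^{O(\log\log s\cdot\log(1/\zeta))}$. With this value in Lemma~\ref{lem:classes}, the same proof gives time $n^{O(\log(n/\eps)\log\log n)}$ for $s=\poly(n)$ and every $\eps$. This is the form quoted in the abstract of~\cite{ADGO}.

\appendix
\section{Further results}
Nothing above depends on this appendix.

\subsection{Depth-3 phase states need not be sparse}\label{app:dense}
One might hope to deduce Theorem~\ref{thm:pac} by running Algorithm 1 on $\ket{\phi_f}$ until the fidelity reaches $1-\eps$. The following example rules this out.

\begin{lemma}
For each $\ell\ge1$, there is an AND of DNFs $f$ of size $2^{O(\ell)}$ on $n=2\ell^3$ bits such that every superposition of at most $2^n/4$ parity states has fidelity at most $1-2\cdot4^{-\ell}$ with $\ket{\phi_f}$.
\end{lemma}
\begin{proof}
Let $b(x,y)=\sum_{i\le\ell^2}x_iy_i\bmod2$, and let $f$ be the AND of copies $b_1,\dots,b_\ell$ of $b$ on disjoint blocks of variables. The function $b$ is a parity of $\ell$ functions of $2\ell$ bits each. Write this parity as a CNF with $2^{\ell-1}$ clauses, and write each literal of the CNF as a DNF with at most $4^\ell$ terms. Merging adjacent gates of the same type gives the size bound.

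All Fourier coefficients of $\phi_b$ equal $\pm2^{-\ell^2}$, and $\phi_f=1-2\prod_j\big((1-\phi_{b_j})/2\big)$. So $\widehat{\phi_f}(S)^2=4\cdot4^{-\ell}\,2^{-n}$ whenever $S$ is nonzero on every block. Such strings make up a fraction at least $1-\ell4^{-\ell^2}\ge3/4$ of all strings. A set of at most $2^n/4$ parities misses at least $2^n/2$ of them, and thus misses Fourier weight at least $2\cdot4^{-\ell}$.
\end{proof}

At $\eps=4^{-\ell}$, fidelity $1-\eps$ therefore needs $2^{\Omega(\ell^3)}$ parities. The proof of~\cite[Theorem 4.14]{ADGO} asserts this fidelity with $2^{O(\ell^2\log\ell)}$ parities, which is impossible for large $\ell$. The theorem itself is true, by Theorem~\ref{thm:pac}. Algorithm 2 avoids the obstruction because a clipped hypothesis need not have a sparse spectrum.

\end{document}
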